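# When one experimental condition identifies a drift-diffusion process and an arbitrary non-decision time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the drift-diffusion model with constant thresholds and fixed noise level, in which drift rate, starting point and non-decision time vary independently across trials. Drift distributions are assumed to have real-analytic, possibly vanishing, tails. Starting-point distributions are arbitrary. We prove that if the drift is unbounded, and choice and response time are not independent, then their joint distribution in a single experimental condition determines the threshold and all three distributions. No assumption is made on the distribution of non-decision time. Normal drifts with positive variance and nonzero mean always meet these conditions. If non-decision times are known to be bounded, it suffices that the drift take infinitely many values. For nondegenerate normal drifts with nonnegative mean, and non-decision times with all exponential moments, correct response times alone determine the whole model, including its error rate. We deduce consistency of minimum-distance fits over compact families of decision processes, and show by examples what fails without the main hypotheses.

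**Classification:** Decision theory

**Running title:** Identification of diffusion processes

## 1 Introduction

This paper concerns the recovery of the process

$$dx=a\,dt+\sigma\,dW,\qquad x(0)=x_0\tag{1}$$

from behavior in a two-choice task. Evidence $x(t)$ accumulates until it reaches $+z$ (a correct response) or $-z$ (an error). The time $\tau$ that this takes is the decision time (DT). An experimenter sees only the choice and the response time $\mathrm{RT}=\tau+T_{\rm nd}$, where $T_{\rm nd}$ is the time spent on encoding and movement. In the extended drift-diffusion model (DDM) [7, 8], $a$, $x_0$ and $T_{\rm nd}$ are redrawn on each trial, conventionally from normal, uniform and uniform distributions.

Srivastava, Holmes and Simen [11] computed three moments of DT. They proposed estimating $T_{\rm nd}$ by subtracting time from RTs until the coefficient of variation, or its ratio to skewness, reaches a limiting value, and they left rigorous methods open. Their simulations also show the obstacle: variability in $a$ and $x_0$ moves these same statistics. This raises a prior question. If the three distributions are unknown, does behavior determine how RT divides into decision and non-decision time?

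There are reasons for doubt. The data are two distributions, and the unknowns are three. Even the conventional variability parameters are hard to estimate [3]. Jones and Dzhafarov [6] showed that the model can match any data if drift distributions are unrestricted and diffusion may be negligible; see [10] for a reply.

Positive results are known for simpler models. Fudenberg et al. [5] identify a fixed nonzero drift and a time-varying threshold from observed DTs. Echenique et al. [4] recover the threshold and mean drift when $x_0=0$ and drifts are bounded or light-tailed; their main theorems also use observed DTs, and an appendix discusses adjustments for non-decision time. Abbring [1] uses covariates to identify mixed single-threshold models. The closest work on $T_{\rm nd}$ is the D\*M method of Verdonck and Tuerlinckx [12], which cancels an unknown non-decision distribution by cross-convolving RT distributions with the predictions of a parametric model. We know of no earlier theorem identifying the three distributions together.

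We start from the cancellation in [12] and show that the resulting equation determines the model, using only one condition (Theorem 3.1). For normal drifts and light-tailed $T_{\rm nd}$, neither error trials nor the error rate are needed (Theorem 4.1). Counterexamples appear in §5, Table 1 summarizes the results, and the longer proofs are in the Appendices.

### Notation and units

Rescaling $x$ changes no observable, so we set $\sigma=1$. Let $L=2z$, and let $y=z-x_0\in(0,L)$ be the initial distance to the correct threshold. A *model* is a quadruple $M=(z,\mu,\nu,\eta)$, where $\mu$, $\nu$ and $\eta$ are the laws of $a\in\mathbb R$, $y\in(0,L)$ and $T_{\rm nd}\in[0,\infty)$. These three variables and $W$ are mutually independent. The *data* of $M$ are the joint law of choice and RT. Tildes mark the quantities of a second model $\tilde M$.

We call $\mu$ **regular** if, for some $a_*\ge0$, it has a real-analytic density on each of $(-\infty,-a_*)$ and $(a_*,\infty)$. Either density may be zero, and $\mu$ is unrestricted on $[-a_*,a_*]$. Regular laws include:

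- every law with bounded support;
- normal, logistic, Laplace, lognormal and Student laws, and their finite mixtures;
- the law of any random variable plus an independent nondegenerate normal variable.

Finally, we write

$$\omega_k=k\pi/L,\qquad \lambda_k=\omega_k^2/2 .$$

## 2 The extended DDM: Generating functions

For fixed $a$ and $y$, the functions $g_\pm(\alpha)=\mathbb E[e^{\alpha\tau};\,x(\tau)=\pm z]$ are [11, Appendix C]

$$g_+=e^{ay}\frac{\sinh((L-y)q)}{\sinh(Lq)},\qquad g_-=e^{-a(L-y)}\frac{\sinh(yq)}{\sinh(Lq)},\qquad q=\sqrt{a^2-2\alpha}.\tag{2}$$

Let $G=(G_+,G_-)$ be their average over $\mu$ and $\nu$, and let $H(\alpha)=\mathbb E[e^{\alpha T_{\rm nd}}]$. Two models have the same data exactly when

$$HG=\tilde H\tilde G\quad\text{on }(-\infty,0].\tag{3}$$

Although $H$ need not continue beyond the left half-plane, $G$ is holomorphic on $\mathbb C\setminus[\lambda_1,\infty)$ (Lemma A.1). Thus Eqn. (3) implies that, off the positive real axis,

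$$\det(G,\tilde G)=0,\qquad\text{equivalently}\qquad \tilde G=RG,\quad R=\tilde G_+/G_+ .\tag{4}$$

We also use the ratio $\Phi=G_-/G_+$. It is constant if and only if choice and RT are independent.

The vector $(g_+,g_-)$ has at most simple poles, located at $\alpha=\lambda_k+a^2/2$ for $k\ge1$. Its principal parts are

$$\frac{\omega_k}{L}\,\frac{e^{ay}\sin(\omega_ky)}{\lambda_k+a^2/2-\alpha}\,e_k(a),\qquad e_k(a)=\big(1,\,(-1)^{k+1}e^{-aL}\big).\tag{5}$$

Accordingly we define the entire functions of exponential type

$$S_k(a)=\int e^{ay}\sin(\omega_ky)\,\nu(dy).$$

Let $\rho_k=(\rho_{k,+},\rho_{k,-})$ be the image of the measure $(\omega_k/L)S_k(a)e_k(a)\mu(da)$ under $a\mapsto\lambda_k+a^2/2$. The singularities of $G$ are described by $\rho=\sum_k\rho_k$.

Spectral data of exit times were used in [2] to reconstruct the coefficients of a single diffusion. Here the useful feature is repetition. Every $\lambda_k$ carries a weighted copy of the same drift distribution, and regularity allows the copies to be separated. A common factor such as $R$ must be compatible with all of them.

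## 3 The extended DDM: Identification from choices and response times

### 3.1 Uniqueness of the model

**Theorem 3.1.** *Identification from one condition.* Let $M$ and $\tilde M$ have regular drift laws and the same data. Then $M=\tilde M$ in each of the following cases.

**(a)** The support of $\mu$ is unbounded, and choice and RT are not independent.

**(b)** The support of $\mu$ is infinite, and $H$ and $\tilde H$ extend to meromorphic functions on $\mathbb C$.

In both cases $\nu$ and $\tilde\nu$ are arbitrary, and no support condition is placed on $\tilde\mu$. In (a), $\eta$ and $\tilde\eta$ are also arbitrary: they need not have densities or finite means. The dependence condition says only that correct and error RTs have different distributions. Case (b) covers bounded non-decision times, exponential ones, and independent sums of these.

The theorem rests on three propositions. In them, a function is *meromorphic off a segment* if it extends meromorphically to $\mathbb C\setminus K$ for some compact interval $K\subset(0,\infty)$. All drift laws are assumed regular.

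**Proposition 3.2.** *An alternative.* If Eqn. (4) holds and $\mu$ has unbounded support, then $R$ or $\Phi$ is meromorphic off a segment.

**Proposition 3.3.** *Rigidity of $R$.* If Eqn. (4) holds, $\mu$ has infinite support, and $R$ is meromorphic off a segment, then $R=1$ and $(z,\mu,\nu)=(\tilde z,\tilde\mu,\tilde\nu)$.

**Proposition 3.4.** *Rigidity of $\Phi$.* If $\mu$ has infinite support and $\Phi$ is meromorphic off a segment, then $\Phi$ is constant.

These are proved in Appendices C, D and E.

*Proof of Theorem 3.1.* In case (a), $\Phi$ is not constant, so Propositions 3.2 and 3.4 show that $R$ is meromorphic off a segment. In case (b), $R=H/\tilde H$ is meromorphic on $\mathbb C$. Proposition 3.3 therefore applies in both cases. Eqn. (3) then gives $H=\tilde H$, so $\eta=\tilde\eta$. $\square$

### 3.2 Estimation of non-decision time

Give the triples $(z,\mu,\text{law of }x_0/z)$ the product topology, using weak convergence of probability laws on $\mathbb R$ and on $(-1,1)$. Let $\Theta$ be a compact set of triples with regular drift laws. For example, one may take $z$ in a compact subinterval of $(0,\infty)$, normal drifts with mean and variance in a compact set, and all laws with $|x_0/z|\le0.99$.

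**Corollary 3.5.** *Consistency.* Suppose that the true triple lies in $\Theta$, and that either

- the true model satisfies (a), and $\mathcal H$ consists of all laws on $[0,\infty)$; or
- the true $\mu$ has infinite support, and $\mathcal H$ consists of all laws on an interval $[0,T]$ that supports the true $\eta$.

Given $n$ independent trials, choose $\hat M_n\in\Theta\times\mathcal H$ to minimize, within $1/n$, the Prokhorov distance between its data and the empirical law. Then, almost surely, the fitted threshold and the three fitted distributions converge to the true ones.

*Proof.* The empirical law converges almost surely to the true data, and hence so do the data of $\hat M_n$. Since $T_{\rm nd}\le\mathrm{RT}$, the laws $\hat\eta_n$ are tight. Every subsequence of $\hat M_n$ therefore has a limit point in $\Theta\times\mathcal H$. For $\alpha<0$, the functions (2) are bounded by 1 and continuous in $(z,a,x_0/z)$, so this limit point satisfies Eqn. (3) with the true model. Theorem 3.1 shows that the two coincide. $\square$

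## 4 The extended DDM: Identification from correct responses

Errors are often too rare for their RT distribution to be measured. With the conventional normal drift they can, in principle, be dispensed with.

**Theorem 4.1.** *Identification from one RT distribution.* Let $\mu$ and $\tilde\mu$ be normal, with positive variances and with means satisfying $v+\tilde v\ge0$. Suppose that $H(\alpha)$ and $\tilde H(\alpha)$ are finite for all real $\alpha$. If the two models have the same law of RT conditioned on a correct response, then $M=\tilde M$.

The proof is in Appendix F. Starting-point laws are again arbitrary. The condition on the means holds whenever neither model's mean drift favors the error.

The error rate is not an input to this theorem, so it is determined by the correct RT distribution. Error trials may also be allowed their own, arbitrary, non-decision law. That law is recovered by dividing the transform of error RTs by the now known $G_-$.

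Theorem 4.1 also locates the exceptional case of Theorem 3.1(a).

**Corollary 4.2.** *Normal drift with arbitrary non-decision time.* Let $\mu$ be normal with mean $v$ and positive variance. Choice and RT are independent if and only if $v=0$ and $x_0$ is distributed symmetrically about zero. In every other case, and for every $\eta$, no other model with regular drift law has the same data.

*Proof.* Replacing $(a,x_0)$ by $(-a,-x_0)$ interchanges $G_+$ and $G_-$. If $\Phi$ is constant, the model and this mirror image have the same law of correct DTs. Their mean drifts sum to zero, so Theorem 4.1 with $T_{\rm nd}=0$ shows that they are equal. The converse follows by symmetry, and the last assertion is Theorem 3.1(a). $\square$

## 5 Behavior when the hypotheses fail

### 5.1 Fixed drift

Fix $a$, $x_0$ and $0<\delta<z-|x_0|$. By Eqn. (2), the exit time $T_\delta$ from $(x_0-\delta,x_0+\delta)$ is independent of the exit side. Its generating function is $\cosh(a\delta)/\cosh(\delta q)$, which is meromorphic in $\alpha$.

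By the strong Markov property, the data are unchanged if we start at $x_0\pm\delta$ with probabilities proportional to $e^{\pm a\delta}$ and add an independent copy of $T_\delta$ to $T_{\rm nd}$. This works also for $x_0\ne0$, when choice and RT are dependent. Both parts of Theorem 3.1 therefore fail for fixed drift. It is drift variability that prevents the first stage of accumulation from being counted as non-decision time.

### 5.2 Independent choice and response time

Take two decision processes with $x_0=0$, zero-mean normal drifts and different thresholds. Give each the DT law of the other as its non-decision law. In both models the choice is a fair coin independent of RT, and RT is the sum of the same two independent variables. Hence the dependence condition in (a), and the condition on $H$ and $\tilde H$ in (b), cannot be omitted.

### 5.3 Irregular drift laws

For $x_0=0$ and fixed $a$, the passage densities at $\pm z$ are $e^{\pm az-a^2t/2}f_z(t)$. With $u=e^{-\pi^2t/z^2}$, the eigenfunction series [7] and Jacobi's product identity give

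$$f_z(t)=\frac{\pi}{4z^2}\sum_{n\ge0}(-1)^n(2n+1)u^{(2n+1)^2/8}=\frac{\pi}{4z^2}\,u^{1/8}\prod_{n\ge1}(1-u^n)^3 .$$

Setting $\tilde z=\sqrt2\,z$, we find

$$\frac{f_z(t)}{f_{\tilde z}(t)}=2u^{1/16}\prod_{n\ge1}(1+u^{n/2})^3=\sum_n c_ne^{-\kappa_nt},\qquad c_n,\kappa_n>0 .$$

Replace the drift $a$ by the drifts $\pm b_n$, where $b_n=\sqrt{a^2+2\kappa_n}$, with the positive weights

$$c_n\,\frac{\sinh(b_n\tilde z\pm az)}{\sinh(2b_n\tilde z)}.$$

Substitution shows that this mixture, with thresholds $\pm\tilde z$, reproduces both passage densities. Integrating over $t$ shows that the weights sum to one. Averaging over $a$, we see that *every* model with $x_0=0$ has the same data as one with a threshold $\sqrt2$ times larger. Some restriction on drift laws is therefore unavoidable.

## 6 Conclusion

Under the conditions in Table 1, one experimental condition fixes the division of RT into decision and non-decision time. The uniform distributions usually assumed for starting points and non-decision times are not needed for identification, and when both responses are observed, neither is normality of the drift.

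| Observed | Drift | Non-decision time | Identified? |
|---|---|---|---|
| Choice and RT, dependent | regular, unbounded | arbitrary | yes, Theorem 3.1(a) |
| Choice and RT | regular, infinite support | $H$ meromorphic | yes, Theorem 3.1(b) |
| Correct RTs only | nondegenerate normal, mean $\ge0$ | all exponential moments | yes, Theorem 4.1 |
| Choice and RT | fixed | $H$ meromorphic | not in general, §5.1 |
| Choice and RT, independent | normal | arbitrary | not in general, §5.2 |
| Choice and RT | unrestricted | known | not in general, §5.3 |

**Table 1.** Summary of results. The threshold and starting-point law are unknown throughout.

These results concern uniqueness and consistency. The proofs use analytic continuation and give no convergence rates, so they are compatible with poor recovery in experiments of ordinary size [3]. They also rely on independence of the three sources of variability. We have not settled the case of bounded drift with entirely arbitrary non-decision time, or that of a nonconstant drift taking finitely many values.

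# Appendices

## A Properties of the generating functions

### A.1 Continuation and limits

**Lemma A.1.** $G$ is holomorphic on $\mathbb C\setminus[\lambda_1,\infty)$. For every compact interval $J$, the function $G(\alpha)-\int_J\rho(du)/(u-\alpha)$ extends holomorphically across the interior of $J$.

*Proof.* Fix $N$ and let $|\alpha|\le N$. If $|a|\ge2N+2$, choose $\operatorname{Re}q\ge0$. Then $\big|q-|a|\big|\le2N/|a|\le1$, and Eqn. (2) gives

$$|g_\pm|\le 2e^L/(1-e^{-2L}).$$

If $|a|<2N+2$, subtract the principal parts (5) with $\lambda_k\le N+1$. The remainder is holomorphic near $|\alpha|\le N$. It is uniformly bounded there, because it depends continuously on $(a,y)$ in the compact set $|a|\le2N+2$, $0\le y\le L$.

Integrate over $\mu$ and $\nu$. On $|\alpha|<N$, this expresses $G$ as a holomorphic function plus the Cauchy transform of a finite measure that agrees with $\rho$ on $(-N,N)$. $\square$

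**Lemma A.2.** As $\alpha\to-\infty$ along the real axis, $\log G_\pm(\alpha)=o(|\alpha|)$, and $G_\pm(\alpha+\zeta)/G_\pm(\alpha)\to1$ for every $\zeta\in\mathbb C$.

*Proof.* For each $\epsilon>0$, either response occurs before time $\epsilon/2$ with probability at least some $p_\epsilon>0$. Hence $p_\epsilon e^{\alpha\epsilon/2}\le G_\pm(\alpha)\le1$, which gives the first claim. For $\alpha<-|\zeta|$, splitting the expectation at $\tau=\epsilon$ gives

$$\left|\frac{G_\pm(\alpha+\zeta)}{G_\pm(\alpha)}-1\right|\le e^{|\zeta|\epsilon}-1+\frac{e^{(\alpha+|\zeta|)\epsilon}}{p_\epsilon e^{\alpha\epsilon/2}} .$$

Let $\alpha\to-\infty$ and then $\epsilon\to0$. $\square$

Let $F$ be $R$ or $\Phi$. Lemma A.2 has two consequences.

**(A1)** For fixed $\zeta$, $F(\alpha+\zeta)$ is finite and nonzero for all sufficiently negative $\alpha$.

**(A2)** If $F(\alpha)/F(\alpha-\Delta)$ is constant on $\alpha<0$ for some $\Delta>0$, then $F$ is constant. Indeed, for $\alpha_1,\alpha_2<0$,

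$$F(\alpha_1)/F(\alpha_2)=F(\alpha_1-n\Delta)/F(\alpha_2-n\Delta)\to1 .$$

### A.2 Three elementary facts

For a function $F$ of $\alpha$, write $F_k(a)=F(\lambda_k+a^2/2)$. If $F$ is holomorphic on $\mathbb C\setminus K$ and $\lambda_k>\max K$, then $F_k$ is holomorphic off two compact segments of the imaginary axis, neither containing $0$. Finitely many such functions therefore share a connected domain containing $\mathbb R$.

**(A3)** Let $\mu$ be regular with infinite support. A holomorphic function on such a domain that vanishes $\mu$-almost everywhere outside a finite set is identically zero. This holds because the support of $\mu$ is bounded or contains a half-line, and so has a finite accumulation point.

**(A4)** Let $\xi$ be a locally finite complex measure on $\mathbb R$. If the image of $e_k(a)\xi(da)$ under $a\mapsto\lambda_k+a^2/2$ vanishes on a set, then $\xi$ vanishes on its preimage. This holds because $e_k(a)$ and $e_k(-a)$ are linearly independent for real $a\ne0$, and $e_k(0)\ne0$.

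**(A5)** The set $\mathcal N=\{k\ge1:S_k\not\equiv0\}$ contains a progression $1,\,1+p,\,1+2p,\dots$ with $p\ge1$. Indeed, $S_k\equiv0$ exactly when $\sin(\omega_ky)=0$ for $\nu$-almost every $y$. The integers with this property form a subgroup of $\mathbb Z$ that does not contain 1.

### A.3 Separation of the copies

Given two models with regular drift laws, choose $A\ge0$ so that both laws have analytic densities where $a^2/2>A$. Then $\rho_k$ has a real-analytic density on $(\lambda_k+A,\infty)$, and similarly for $\tilde\rho_l$.

Call the connected components $B_1<B_2<\cdots$ of

$$\bigcup_k[\lambda_k,\lambda_k+A]\ \cup\ \bigcup_l[\tilde\lambda_l,\tilde\lambda_l+A]$$

*blocks*. The spacings of both sequences tend to infinity, so the blocks are compact. Every sufficiently late block contains at most one $\lambda_k$ and at most one $\tilde\lambda_l$, and if it contains both then $|\lambda_k-\tilde\lambda_l|\le A$.

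Let $I_n$ be the open gap following $B_n$, and let $I_0=(-\infty,\min B_1)$. Put $\rho^{(n)}=\sum_{\lambda_k\in B_n}\rho_k$, and define $\tilde\rho^{(n)}$ likewise.

**Lemma A.3.** Let $P,Q$ be holomorphic on $\mathbb C\setminus K$, and suppose that $PG_i=Q\tilde G_j$ off the real axis, where $i,j\in\{+,-\}$. Then

$$P\rho_i^{(n)}=Q\tilde\rho_j^{(n)}$$

for all large $n$. If $P$ and $Q$ are entire, this holds for all $n$.

*Proof.* Work on $U=(\max K,\infty)$, or on $U=\mathbb R$ in the entire case. The difference quotients $(P(u)-P(\alpha))/(u-\alpha)$, and those of $Q$, are holomorphic in $\alpha$. By Lemma A.1, the Cauchy transform of $P\rho_i-Q\tilde\rho_j$ over any compact interval $J\subset U$ therefore extends across the interior of $J$. Stieltjes inversion gives $P\rho_i=Q\tilde\rho_j$ on $U$.

Consider the partial sum

$$\sum_{m\le n}\big(P\rho_i^{(m)}-Q\tilde\rho_j^{(m)}\big),\qquad \max B_n\in U.$$

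It vanishes on the part of $U$ to the left of $B_{n+1}$, since later terms do not contribute there. On $(\max B_n,\infty)$ it has an analytic density, which vanishes on $I_n$ and hence everywhere. Thus the partial sum vanishes on all of $U$. Subtracting consecutive partial sums proves the lemma. $\square$

A meromorphic function on a plane domain is a quotient of two holomorphic functions [9, Chap. 15]. We use this to apply Lemma A.3 to $R$ and $\Phi$.

## B Oscillatory integrals of the starting-point law

We use the theorems of F. and M. Riesz [9, Chap. 17]. If a complex measure $m$ on $\mathbb R/2L\mathbb Z$ satisfies $\int e^{i\omega_dy}\,m(dy)=0$ for all $d\ge1$, then $m$ is absolutely continuous. If it also vanishes on an arc, then $m=0$.

A superscript $\vee$ denotes the image of a measure under reflection in the origin.

**Lemma B.1.** Let $\nu$ be a probability measure on $(0,L)$.

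(i) There is no sequence of integers $k\to\infty$ along which $\int e^{i\omega_ky}\sin(\omega_{k-d}y)\,\nu(dy)\to0$ for every $d\ge1$.

(ii) Suppose that, along a sequence $j\to\infty$ and for some real $\theta_j$,

$$\int\cos(\omega_jy-\theta_j)\sin(\omega_{j-d}y)\,\nu(dy)\to0\quad\text{for every }d\ge0 .$$

Then $\cos(\omega_jy-\theta_j)\to0$ in $L^2(\nu)$.

*Proof.* (i) Given such a sequence, pass to a subsequence on which $e^{2i\omega_ky}$ converges weakly in $L^2(\nu)$, to $w$ say. Since

$$2i\,e^{i\omega_ky}\sin(\omega_{k-d}y)=e^{2i\omega_ky}e^{-i\omega_dy}-e^{i\omega_dy},$$

the Riesz theorems apply to $m=\nu-(w\nu)^\vee$. Its two terms live on the disjoint arcs $(0,L)$ and $(-L,0)$, so $\nu$ is absolutely continuous. The Riemann–Lebesgue lemma now gives $w=0$. Then $m$ vanishes on $(-L,0)$, so $\nu=m=0$, a contradiction.

(ii) It suffices to treat subsequences on which $e^{i\theta_j}\to e^{i\theta}$ and $e^{2i(\omega_jy-\theta_j)}\to w$ weakly. Expanding the product into exponentials gives

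$$\operatorname{Im}\int(1+w)\,e^{i(\theta-\omega_dy)}\,\nu(dy)=0,\qquad d\ge0 .\tag{6}$$

The Riesz theorems thus apply to $e^{-i\theta}(1+\bar w)\nu-\big(e^{i\theta}(1+w)\nu\big)^\vee$. It follows that $w=-1$ almost everywhere for the singular part of $\nu$.

For the absolutely continuous part $\nu_{ac}$, the Riemann–Lebesgue lemma gives $w=0$. Eqn. (6) becomes $\int\sin(\theta-\omega_dy)\,\nu_{ac}(dy)=0$. If $\nu_{ac}\ne0$, then $d=0$ gives $\sin\theta=0$, and $d=1$ contradicts $\sin(\omega_1y)>0$. Hence $w=-1$ for $\nu$-almost every $y$, and

$$\int\cos^2(\omega_jy-\theta_j)\,\nu(dy)\to\tfrac12\int(1+\operatorname{Re}w)\,d\nu=0 .\qquad\square$$

## C Proof of Proposition 3.2

We continue Eqn. (4) along paths that pass above some blocks and below others.

Let $\beta_m$ be $2\pi i$ times the density of $\rho^{(m)}$ on $(\max B_m,\infty)$, extended holomorphically to a neighborhood of that half-line. Write $\beta_E=\sum_{m\in E}\beta_m$. By Lemma A.1 and the Plemelj formula, $G$ continues across each gap from above and from below, and the two continuations satisfy

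$$G^\uparrow-G^\downarrow=\beta_1+\dots+\beta_n\quad\text{on }I_n .\tag{7}$$

The same holds for $\tilde G$. We claim that

$$\det\big(G^\uparrow-\beta_E,\ \tilde G^\uparrow-\tilde\beta_E\big)=0\quad\text{on }I_n,\qquad\text{for all }E\subset\{1,\dots,n\}.\tag{8}$$

For $n=0$ this is Eqn. (4). Suppose that it holds on $I_{n-1}$ for a set $E\subset\{1,\dots,n-1\}$, with complement $E^c$ in that range. All $\beta_m$ and $\tilde\beta_m$ with $m<n$ are holomorphic near $I_{n-1}\cup B_n\cup I_n$. Continuing just above $B_n$ therefore gives Eqn. (8) for $E$ on $I_n$.

By Eqn. (7), the identity on $I_{n-1}$ can also be written

$$\det\big(G^\downarrow+\beta_{E^c},\ \tilde G^\downarrow+\tilde\beta_{E^c}\big)=0.$$

Continue this just below $B_n$. On $I_n$ we have $G^\downarrow+\beta_{E^c}=G^\uparrow-\beta_{E\cup\{n\}}$, and similarly for $\tilde G$. This gives Eqn. (8) for $E\cup\{n\}$ and proves the claim.

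Since $\mu$ has unbounded support, its density is nonzero almost everywhere on a half-line. By (A4), $\beta_m\not\equiv0$ for every late block containing a $\lambda_k$ with $k\in\mathcal N$. By (A5), we may choose five such indices $m$. Take $n$ larger than all five, and work over the field of meromorphic functions on a small disc centered in $I_n$.

Put $R^\uparrow=\tilde G_+^\uparrow/G_+^\uparrow$ and $\gamma_m=\tilde\beta_m-R^\uparrow\beta_m$. Since $\tilde G^\uparrow=R^\uparrow G^\uparrow$, Eqn. (8) becomes $\det(G^\uparrow-\beta_E,\gamma_E)=0$. Sets $E$ with one and two elements give

$$\det(G^\uparrow,\gamma_m)=\det(\beta_m,\gamma_m),\qquad \det(\beta_l,\gamma_m)+\det(\beta_m,\gamma_l)=0\quad(l\ne m).$$

The $5\times5$ matrix with entries $\det(\beta_l,\gamma_m)+\det(\beta_m,\gamma_l)$ is thus diagonal. It is also a sum of two matrices of rank at most two, so one diagonal entry vanishes. For that index $m$,

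$$\det(G^\uparrow,\gamma_m)=\det(\beta_m,\gamma_m)=0 .$$

If $\gamma_m=0$, then $R^\uparrow=\tilde\beta_{m,i}/\beta_{m,i}$ for a nonzero component $\beta_{m,i}$. If $\gamma_m\ne0$, then $G^\uparrow$ and $\beta_m$ are parallel, so $\beta_{m,+}\not\equiv0$ and $G_-^\uparrow/G_+^\uparrow=\beta_{m,-}/\beta_{m,+}$.

In either case the right side is meromorphic near $(\max B_m,\infty)$, and real on that half-line apart from poles. By the identity theorem it equals $R$, respectively $\Phi$, just above the whole half-line. Since $R$ and $\Phi$ commute with complex conjugation, equality also holds just below. This provides the required extension. $\square$

## D Proof of Proposition 3.3

Write $R=P/Q$ on $\mathbb C\setminus K$. Lemma A.3, applied to both components, gives $P\rho^{(n)}=Q\tilde\rho^{(n)}$ for large $n$.

**Step 1: The thresholds agree.** For large $k\in\mathcal N$, the measure $P\rho_k$ has infinite support. Otherwise (A4) and (A3) would give $P_kS_k\equiv0$. The block containing $\lambda_k$ must therefore contain some $\tilde\lambda_l$, and $\tilde\mu$ must have infinite support. In particular, the hypotheses are now symmetric in the two models.

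Let $r=\tilde L/L$. The bound $|\lambda_k-\tilde\lambda_l|\le A$ gives $|rk-l|=O(1/k)$. By (A5), the distance from $r(1+np)$ to $\mathbb Z$ tends to zero as $n\to\infty$. Taking successive differences shows that $rp\in\mathbb Z$, and then that $r\in\mathbb Z$. By symmetry $1/r\in\mathbb Z$, so $L=\tilde L$.

By (A4), there is now a $k_0$ such that

$$P_k(a)S_k(a)\,\mu(da)=Q_k(a)\tilde S_k(a)\,\tilde\mu(da),\qquad k\ge k_0 .\tag{9}$$

In particular, $\tilde S_k\not\equiv0$ for $k\ge k_0$ in $\mathcal N$. Eliminating $\tilde\mu$ between two such equations and using (A3), we obtain the identity of meromorphic functions

$$R_k\,S_k\,\tilde S_l=R_l\,S_l\,\tilde S_k,\qquad k,l\ge k_0 .\tag{10}$$

**Step 2: $R$ is meromorphic on $\mathbb C$.** Choose $k,l\ge k_0$ in $\mathcal N$ with $\Delta=\lambda_k-\lambda_l>\max K$. By Eqn. (10),

$$\frac{R(\alpha)}{R(\alpha-\Delta)}=\frac{S_l(a)\tilde S_k(a)}{S_k(a)\tilde S_l(a)},\qquad\alpha=\lambda_k+a^2/2 .\tag{11}$$

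The right side is meromorphic for all $a\in\mathbb C$, and it is even because the left side is. It is therefore a meromorphic function of $\alpha\in\mathbb C$. Since $R(\alpha-\Delta)$ is meromorphic near $K$, so is $R(\alpha)$.

**Step 3: $R=1$.** Suppose that $R(\zeta)=0$. Define

$$a_k=i\sqrt{\omega_k^2-2\zeta}=i\omega_k+O(1/k),$$

so that $R_k(a_k)=0$. For fixed $d\ge1$ and large $k$, (A1) shows that $R_{k-d}(a_k)=R(\zeta+\lambda_{k-d}-\lambda_k)$ is finite and nonzero. Eqn. (10) then gives

$$S_{k-d}(a_k)\,\tilde S_k(a_k)=0 .$$

Now

$$2i\tilde S_k(a_k)=\int(e^{2i\omega_ky}-1)\,\tilde\nu(dy)+o(1).$$

The Cesàro means of this sequence tend to $-1$, because $0<y<L$. Hence $\tilde S_k(a_k)\ne0$ for infinitely many $k$. Along those $k$, for every fixed $d\ge1$, we eventually have $S_{k-d}(a_k)=0$. Since $a_k-i\omega_k\to0$, this contradicts Lemma B.1(i).

Thus $R$ has no zeros, and by symmetry no poles. The numerator and denominator on the right of Eqn. (11) are then entire functions of exponential type with the same zeros. By Hadamard's factorization theorem their quotient is $e^{c_0+c_1a}$, and evenness forces $c_1=0$. By (A2), $R$ is constant. Since response probabilities sum to one in both models, $R=R(0)=1$.

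**Step 4: The laws agree.** Let $m,\tilde m$ be the densities of $\mu,\tilde\mu$ with respect to $\mu+\tilde\mu$. Taking $P=Q=1$ in Eqn. (9), we find that for almost every $a$ the measure $e^{ay}\big(m(a)\nu-\tilde m(a)\tilde\nu\big)$ has only finitely many nonzero sine coefficients. Hence

$$m(a)\nu-\tilde m(a)\tilde\nu=e^{-ay}p_a(y)\,dy,\tag{12}$$

where $p_a$ is a sine polynomial.

Nonzero right sides belonging to distinct real $a$ are linearly independent, while the left sides lie in a space of dimension at most two. So $p_a=0$ for all but at most two of the infinitely many admissible $a$. At any $a$ with $p_a=0$, total masses give $m(a)=\tilde m(a)=1/2$, and therefore $\nu=\tilde\nu$.

The left sides of Eqn. (12) now lie in a space of dimension one, so at most one $a$ is exceptional. The probability measures $\mu$ and $\tilde\mu$ agree off that point, and hence everywhere. $\square$

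## E Proof of Proposition 3.4

Write $\Phi=P/Q$ and apply Lemma A.3 with $\tilde M=M$. For large $k$ we get $P\rho_{k,+}=Q\rho_{k,-}$, that is,

$$u_k(a)\,\mu(da)+u_k(-a)\,\mu^\vee(da)=0,\qquad u_k(a)=\big[P_k(a)+(-1)^ke^{-aL}Q_k(a)\big]S_k(a).$$

Eliminate $\mu^\vee$ between two such equations, use (A3), and divide by $Q_kQ_l$. With $h_k(a)=\Phi_k(a)+(-1)^ke^{-aL}$, this gives

$$h_k(a)h_l(-a)\,S_k(a)S_l(-a)=h_l(a)h_k(-a)\,S_l(a)S_k(-a),\qquad k,l\ge k_0 .\tag{13}$$

Assume that $\Phi\not\equiv1$, since otherwise we are done. We first show that $\nu$ is a point mass.

For $d\ge0$ and $j\ge k_0+d$,

$$h_{j-d}(\pm i\omega_j)=\Phi\big(-\lambda_1d(2j-d)\big)+(-1)^d .\tag{14}$$

As $\Phi>0$ on $(-\infty,0]$, this can vanish only if $d$ is odd and $G_--G_+$ vanishes at $-\lambda_1d(2j-d)$.

The function $G_--G_+$ is bounded, holomorphic and not identically zero in the left half-plane. By the Blaschke condition [9, Chap. 15], its zeros in $(-\infty,-1]$ satisfy $\sum1/|\alpha|<\infty$. For each $D$, the integers $j$ at which (14) vanishes for some $d\le D$ therefore have a convergent sum of reciprocals. We can thus choose $j_D\ge k_0+D$ such that (14) is nonzero for all $0\le d\le D$, both at $j=j_D$ and at $j=j_D+1$.

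For these $j$, set $a=i\omega_j$ in Eqn. (13) and cancel the factors $h$. Since $S_l(-i\omega_j)=\overline{S_l(i\omega_j)}$, the numbers $S_{j-d}(i\omega_j)$, $0\le d\le D$, lie on one real line through the origin. Hence, for some real $\theta_j$,

$$\int\cos(\omega_jy-\theta_j)\sin(\omega_{j-d}y)\,\nu(dy)=0,\qquad0\le d\le D .$$

By Lemma B.1(ii), $\cos(\omega_jy-\theta_j)\to0$ in $L^2(\nu)$ along both $j_D$ and $j_D+1$. The inequality $|\sin(X-Y)|\le|\cos X|+|\cos Y|$ then gives

$$\sin\big(\omega_1y-(\theta_{j_D+1}-\theta_{j_D})\big)\to0\quad\text{in }L^2(\nu).$$

Passing to a subsequence, we find $\psi$ such that $\sin(\omega_1y-\psi)=0$ for $\nu$-almost every $y$. This equation has at most one solution in $(0,L)$, so $\nu$ is concentrated at a point $y_0$.

Now $S_k(a)=e^{ay_0}\sin(\omega_ky_0)$. Choose distinct $k,l\ge k_0$ in $\mathcal N$ with the same parity. Eqn. (13) reduces to

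$$\big(\Phi_k(a)-\Phi_l(a)\big)\sinh(aL)=0.$$

Thus $\Phi$ is periodic on the negative axis, and (A2) shows that it is constant. $\square$

## F Proof of Theorem 4.1

Equality of the conditional laws means that $\tilde G_+=RG_+$, where $R=C_0H/\tilde H$ and $C_0>0$. The functions $H$ and $\tilde H$ are entire, and positive on $\mathbb R$.

For normal drifts we may take $A=0$, so the blocks are single points and Lemma A.3 applies to all of them. Both $\rho_{1,+}$ and $\tilde\rho_{1,+}$ are nonzero positive measures. The first block therefore contains both $\lambda_1$ and $\tilde\lambda_1$, and $L=\tilde L$.

Let $s^2$ be the variance of $\mu$ and put $c=v/s^2$. The drift density is proportional to $e^{-a^2/(2s^2)}e^{ac}$. Adding the contributions of $a$ and $-a$ in Lemma A.3 and continuing analytically, we obtain

$$R_k(a)V_k(a)=C_1e^{\kappa a^2}\tilde V_k(a),\qquad k\ge1,\ a\in\mathbb C,\tag{15}$$

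where $C_1>0$, $\kappa=(s^{-2}-\tilde s^{-2})/2$, and

$$V_k(a)=\int\cosh\big(a(y+c)\big)\sin(\omega_ky)\,\nu(dy).$$

**Step 1: The variances agree.** Suppose that $\kappa>0$, and set $k=1$ and $a=ib$ with $b$ real. The function $\tilde V_1(ib)$ is bounded, and $\log R_1(ib)=o(b^2)$ by Lemma A.2. Hence $V_1(ib)=O(e^{-\kappa b^2/2})$.

But $V_1(ib)$ is the Fourier transform of a nonzero compactly supported measure. Such decay would give that measure an entire density, which is impossible. By symmetry $\kappa<0$ is also impossible, so $\kappa=0$ and $s=\tilde s$.

**Step 2: $R$ is constant.** Suppose that $R(\zeta)=0$. Then $\zeta$ is not real, and $\bar\zeta$ is a second zero. The functions

$$\phi_k(\epsilon)=\tilde V_k\big(i(\omega_k-\epsilon)\big)=\int\cos\big((\omega_k-\epsilon)(y+\tilde c)\big)\sin(\omega_ky)\,\tilde\nu(dy)$$

are uniformly bounded on the unit disc. By Eqn. (15), $\phi_k$ vanishes at $\epsilon_k=\omega_k-\sqrt{\omega_k^2-2\zeta}$ and at $\bar\epsilon_k$. These are distinct points tending to zero, so

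$$\phi_k(0)\to0\qquad\text{and}\qquad \phi_k'(0)\to0.$$

The Cesàro mean in $k$ of $\cos(2\omega_ku)$ is 1 if $u\in L\mathbb Z$, and 0 otherwise. We have

$$-4\phi_k(0)\sin(\omega_k\tilde c)=\int\big[1-\cos(2\omega_k\tilde c)-\cos(2\omega_ky)+\cos(2\omega_k(y+\tilde c))\big]\,\tilde\nu(dy).$$

If $\tilde c\notin L\mathbb Z$, the right side has Cesàro mean at least 1, contradicting $\phi_k(0)\to0$. If $\tilde c\in L\mathbb Z$, then $y+\tilde c$ has one sign on $(0,L)$, and

$$|\phi_k'(0)|=\int|y+\tilde c|\sin^2(\omega_ky)\,\tilde\nu(dy).$$

This has positive Cesàro mean, contradicting $\phi_k'(0)\to0$.

So $R$ has no zeros, and by symmetry no poles. Hadamard's theorem shows that the even function $R_1=C_1\tilde V_1/V_1$ is constant. Thus $H/\tilde H$ is constant, and $\eta=\tilde\eta$.

**Step 3: The starting points and means agree.** We now have $V_k=C_2\tilde V_k$ for all $k\ge1$, with one constant $C_2$. By uniqueness of cosine transforms, for every Borel set $E\subset[0,\infty)$ the measures

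$$\mathbf 1_E(|y+c|)\,\nu(dy)\qquad\text{and}\qquad C_2\,\mathbf 1_E(|y+\tilde c|)\,\tilde\nu(dy)$$

have the same sine coefficients. They are therefore equal.

Taking $E=[0,\infty)$ gives $C_2=1$ and $\nu=\tilde\nu$. Taking intervals with rational endpoints then gives $|y+c|=|y+\tilde c|$, that is,

$$(c-\tilde c)(2y+c+\tilde c)=0\quad\text{for }\nu\text{-almost every }y .$$

Since $y>0$ and $c+\tilde c=(v+\tilde v)/s^2\ge0$, we conclude that $c=\tilde c$, and so $v=\tilde v$. $\square$
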